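# Hidden Convexity of Maximin Value Search for Linear Treatment Regimes with Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** A treatment regime intended for several populations should do well in the one that it serves worst. Searching for such a regime by value is a non-convex problem. Maximin-projection learning avoids the search by assuming a common spherical covariate distribution and a common marginal treatment effect. We show that log-concavity can replace both assumptions when a good common regime exists. Define the efficiency of a regime in a group as the fraction of the attainable gain from individualization that it delivers. For linear contrasts and log-concave covariates, the linear regimes with efficiency at least $\rho$ form a convex cone whenever $\rho$ exceeds a universal constant smaller than one. We do not compute this constant in general. The sharp threshold is $2/e$ for normal covariates and $4/5$ for elliptical covariates with log-concave marginals.

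For $G$ randomized trials of size $m$ with $s$ log-concave covariates, we construct a polynomial-time estimator. Under moment and conditioning bounds, and when the maximin efficiency reaches the universal threshold ($2/e$ in the normal case), its regret is of order $(\log G/m)^{1/2}+(s/m)^{2/3}$, up to logarithms in the second term. The first term is unavoidable. For normal covariates and efficiency below $2/e$, no polynomial-time estimator of a linear regime has a polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Keywords:* Computational threshold; Heterogeneity; Log-concavity; Maximin learning; Optimal treatment regime; Value search.

## 1. Introduction

Clinical guidelines often recommend a treatment when a linear score exceeds a cut-off. The same score is then used in centres that differ in their patients, in the average benefit of treatment, and in the way this benefit depends on covariates. Value search methods (Zhang et al., 2012; Zhao et al., 2012) applied to the pooled data can serve some centres poorly. It is therefore natural to look for the score that does best in the worst centre.

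Shi et al. (2018) posed this problem, building on the maximin effects of Meinshausen and Bühlmann (2015). They regarded direct maximin value search as infeasible because its objective is not concave, and proposed maximin-projection learning instead. Their program maximizes the smallest value difference when all groups share a spherical covariate distribution and a marginal treatment effect. They noted that this interpretation is lost when the marginal effects differ, and left monotone single-index contrasts for future work.

Later work mostly takes one of two routes. Zhang et al. (2024) and Lu et al. (2026) aggregate treatment effect functions, and the latter obtain a maximin regime for centred normal covariates and linear models. Mo et al. (2021) and Carranza and Athey (2024) optimize robust value criteria directly, which requires non-convex optimization or an optimization oracle. Optimal multi-distribution learners also use an oracle and return randomized rules (Zhang et al., 2023), whose derandomization is hard in general (Larsen et al., 2024). Even in one population, fitting a linear classifier to nearly separable data is NP-hard (Guruswami and Raghavendra, 2009). For one log-concave population with arbitrary labels, Zheng (2026) obtains a constant-factor approximation in polynomial time.

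In this paper we show that maximin value search is itself a convex problem once its optimum is high enough. Each group may have its own log-concave covariate distribution, its own marginal effect and its own smooth monotone link with slope bounded above and below. The threshold does not depend on the dimension, the number of groups or the distributions, and no symmetry or smoothness of the densities is needed.

For linear contrasts we then find the sharp thresholds in the normal and elliptical cases. For randomized trials satisfying the conditions of Section 4.1, we obtain a polynomial-time estimator that is minimax rate optimal above the threshold when $s$ is at most about $m^{1/4}$. For normal covariates, $2/e$ is also the point at which accurate computation becomes NP-hard.

The closest results in spirit concern probabilities rather than values. They include the linear discriminant of Anderson and Bahadur (1962), the convexity of normal chance constraints (Lubin et al., 2015), and the "eventual convexity" of chance constraints at high safety levels (Henrion and Strugarek, 2008; van Ackooij and Malick, 2019). The value of a regime is the measure of a half-space under a signed measure, and to our knowledge its convexity has not been studied in this generality. The corresponding statement for the percentage of correct decisions is false (Remark 3.2).

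Section 2 gives the model and an example. Section 3 contains the convexity theorems and a guarantee for a future group. Section 4 treats estimation and its limits, and Section 5 concludes. All proofs are in Sections A–E.

## 2. Preliminaries and a toy example

### 2.1. Preliminaries

In group $g=1,\ldots,G$, where $G\ge2$, let $X_g\in\mathbb R^s$ be the covariates, $A_g\in\{0,1\}$ the treatment and $Y_g$ the response. Write $\tilde x=(1,x^T)^T$. Under the usual consistency and no unmeasured confounding assumptions, consider

$$Y_g=h_g(X_g)+A_gC_g(X_g)+e_g,\qquad C_g(x)=Q_g(\theta_g^T\tilde x).\tag{1}$$

Here $\mathrm E(e_g\mid X_g,A_g)=0$, the baseline $h_g$ is unspecified, and the link $Q_g$ is increasing with $Q_g(0)=0$. The contrast is *linear* if $Q_g(u)=u$. We assume that $C_g=C_g(X_g)$ is integrable and takes both signs with positive probability, and that $X_g$ gives probability zero to every hyperplane.

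A vector $\theta=(c,\beta^T)^T$ defines the regime $d_\theta(x)=I(\theta^T\tilde x>0)$. Its value difference against treating nobody is

$$V_g(\theta)=\mathrm E\{C_g\,d_\theta(X_g)\}.$$

The better of the two constant regimes attains $(\mathrm EC_g)_+$, and the group's own optimal regime attains $\mathrm E\{(C_g)_+\}$. Their difference $\Gamma_g>0$ is the gain from individualization. The *efficiency* of $\theta$ is

$$F_g(\theta)=\frac{V_g(\theta)-(\mathrm EC_g)_+}{\Gamma_g}
=1-\frac{\mathrm E\big[|C_g|\,I\{d_\theta(X_g)\ne I(C_g>0)\}\big]}{\Gamma_g}.\tag{2}$$

It is unchanged by rescaling the response or exchanging the treatment labels. Our target is

$$\theta^M\in\arg\max_{\|\theta\|=1}\min_gF_g(\theta),\qquad \rho^M=\min_gF_g(\theta^M).\tag{3}$$

The maximum exists by continuity. Under the conditions of theorem 1 of Shi et al. (2018), $F_g$ is the same increasing affine function of $V_g$ in every group, so (3) is their maximin value problem.

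DEFINITION 1. *Group $g$ is* convex above $\bar\rho>0$ *if*
$$F_g(\theta+\vartheta)>\min\{F_g(\theta),F_g(\vartheta)\}$$
*whenever the minimum is at least $\bar\rho$ and $\vartheta$ is not a positive multiple of $\theta$.*

In that case $\{\theta:F_g(\theta)\ge\rho\}$ is a convex cone for every $\rho\ge\bar\rho$.

### 2.2. A toy example

Take two bivariate normal groups with identity covariance and means $(t,0)$ and $(-t,0)$, where $t>0$. In each group the contrast is the first covariate minus its group mean. A nonzero intercept does not help the worse-off group, and the regime $I(x_1+wx_2>0)$ has efficiency

$$(1+w^2)^{-1/2}\exp\big[-t^2/\{2(1+w^2)\}\big]$$

in both groups.

If $t\le1$, the unique optimum is $w=0$ and $\rho^M\ge e^{-1/2}$. If $t>1$, the optima are $w=\pm(t^2-1)^{1/2}$ and $\rho^M<e^{-1/2}$. For $t=2$, both optima have efficiency $0.30$, whereas their average has efficiency $0.14$. When the groups disagree strongly, the best score uses an irrelevant covariate as a source of noise, and convexity fails.

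## 3. Convexity of maximin value search

### 3.1. Geometrical characterization

Our main result excludes this and every other failure of convexity at high efficiency.

THEOREM 1 (LOG-CONCAVE COVARIATES). *There is a universal constant $\delta_0>0$ with the following property. Suppose that $X_g$ has a log-concave density and that $Q_g$ is continuously differentiable with $0<\sup Q_g'\le L\inf Q_g'$. Then group $g$ is convex above $1-\delta_0/L^3$.*

We write $\rho_0=1-\delta_0$ for the threshold under linear contrasts.

REMARK 3.1. For one smooth density, a Taylor expansion gives convexity in some neighbourhood of $\theta_g$. The point of theorem 1 is uniformity. The density may be skewed or discontinuous, the dimension is arbitrary, and the fraction of patients who benefit may be arbitrarily close to zero or one.

Next, call $X_g$ *elliptical* if $X_g=\mu_g+\Sigma_g^{1/2}\xi_g$, with $\Sigma_g$ positive definite and $\xi_g$ spherically distributed.

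THEOREM 2 (SHARP THRESHOLDS). *Suppose that the contrast is linear.*

(a) *If $X_g$ is elliptical and the coordinates of $\xi_g$ have a log-concave density, then group $g$ is convex above $4/5$.*

(b) *If $X_g$ is normal, then group $g$ is convex above $2/e\approx0.736$.*

*No smaller constant is valid throughout class (a) with $s=3$, or throughout class (b) with any $s\ge2$.*

REMARK 3.2. Weighting errors by the size of the contrast is essential. Let $X\sim N(0,I_2)$ and $C(x)=x_1$. The regime $I(x_1>t+wx_2)$ makes the correct decision with probability $3/2-\mathrm E\Phi(|t+wX_2|)$. For each $t\neq0$, this has a strict local minimum at $w=0$. Thus the percentage of correct decisions has non-convex upper level sets at levels arbitrarily close to one.

REMARK 3.3. The theorems concern one group at a time, so different groups may have different targets. Any set of requirements $V_g(\theta)\ge v_g$ is convex if each target corresponds to an efficiency above that group's threshold. Convex cone constraints, such as sign restrictions or the exclusion of covariates, may be added.

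### 3.2. Statistical interpretation

Convexity also gives a guarantee for a future group, whose covariate distribution and contrast may both be new.

THEOREM 3 (A FUTURE GROUP).

(a) *If all groups are convex above $\bar\rho$ and $\rho^M\ge\bar\rho$, then $\theta^M$ is unique. Moreover, some set of at most $s+1$ groups has the same maximin regime and efficiency.*

(b) *Suppose that the distributions of groups $1,\ldots,G+1$ are exchangeable and almost surely satisfy the hypotheses of (a) jointly. If $\theta^M$ and $\rho^M$ are defined from the first $G$ groups, then*
$$\Pr\{F_{G+1}(\theta^M)<\rho^M\}\le\frac{s+1}{G+1}.$$

Once convexity is available, this follows from the leave-one-out argument of Calafiore and Campi (2005).

## 4. Estimation procedure

Suppose now that the contrasts are linear and the propensity scores $\pi_g$ are known. We observe $m$ independent patients per group. The variable

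$$W_g=\frac{Y_g\{A_g-\pi_g(X_g)\}}{\pi_g(X_g)\{1-\pi_g(X_g)\}}$$

satisfies $\mathrm E(W_g\mid X_g)=C_g(X_g)$. Let $\mathbb P_g$ denote the sample average in group $g$. Let $\hat\theta_g$ be the least squares coefficient of $W_g$ on $\tilde X_g$, scaled to unit length. Fix $\delta\in(0,1/2)$ and put

$$\Lambda=\log(Gm/\delta),\qquad q=s\Lambda^5/m,\qquad b=q^{1/3}.$$

For a unit vector $\theta$, define $\hat V_g(\theta)=\mathbb P_g\{Wd_\theta(X)\}$ and

$$\hat F_g(\theta)=\frac{\hat V_g(\theta)-(\mathbb P_gW)_+}{\hat V_g(\hat\theta_g)-(\mathbb P_gW)_+},\qquad
\hat n_g(\theta)=\frac{I-\theta\theta^T}{2b}\,\mathbb P_g\{W\tilde X\,I(|\theta^T\tilde X|\le b)\}.$$

The vector $\hat n_g$ is a kernel estimate of $\nabla V_g$, as in smoothed maximum score estimation (Horowitz, 1992).

For each level $\rho\in\{1/m,\ldots,1\}$, start with the ball of radius 2 about the origin as the current ellipsoid. Repeat the following steps at most $\lceil2(s+2)^2\log(4m)\rceil$ times.

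1. Let $\theta$ be the centre of the ellipsoid scaled to unit length, or any unit vector if the centre is zero. If $\min_g\hat F_g(\theta)\ge\rho$, accept $\theta$ and stop.
2. Otherwise choose $g$ with $\hat F_g(\theta)<\rho$. Bisect a shortest arc from $\hat\theta_g$ to $\theta$ to find unit vectors $\theta',\theta''$ within distance $1/m$ such that $\hat F_g(\theta')<\rho\le\hat F_g(\theta'')$.
3. Cut the ellipsoid through its centre, orthogonally to $\hat n_g(\theta')$. Replace it by the smallest ellipsoid containing the half towards which $\hat n_g(\theta')$ points.

The estimator $\hat\theta^M$ is the vector accepted at the highest level. It is arbitrary if no vector is accepted. The number of arithmetic operations is polynomial in $s$, $G$ and $m$. The procedure combines the ellipsoid method (Grötschel et al., 1988) with the supporting hyperplane step of Veinott (1967). It does not use the value of the threshold.

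### 4.1. Statistical properties

We assume the following for some constant $B$ and all $g$.

(C1.) The eigenvalues of $\mathrm E(\tilde X_g\tilde X_g^T)$ lie in $[1/B,B]$.

(C2.) $\mathrm E\exp(|W_g|/B)\le2$ and $\Gamma_g\ge1/B$.

THEOREM 4 (REGRET BOUND). *Assume linear contrasts, known propensity scores, and Conditions C1 and C2. Suppose either that all $X_g$ are log-concave and $\rho^M\ge\rho_0$, or that all $X_g$ are normal and $\rho^M\ge2/e$. Then, with probability at least $1-\delta$,*

$$\rho^M-\min_gF_g(\hat\theta^M)\le K\left[\left\{\frac{\log(G/\delta)}m\right\}^{1/2}+\left(\frac{s\Lambda^5}m\right)^{2/3}\right],$$

*where $K$ depends only on $B$.*

THEOREM 5 (LOWER BOUND). *There are universal constants $B,k>0$ such that the following holds whenever $\log G\le m$. For every estimator $\check\theta$, there is a model with standard normal covariates that satisfies the assumptions of theorem 4, has $\rho^M\ge\max(\rho_0,2/e)$, and gives*

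$$\Pr\big\{\rho^M-\min_gF_g(\check\theta)\ge k(\log G/m)^{1/2}\big\}\ge1/4.$$

REMARK 4.1. For fixed $\delta$, the two bounds match when $s\Lambda^5\le m^{1/4}$. The exponent $2/3$ in the remainder is that of cube root asymptotics (Kim and Pollard, 1990).

### 4.2. The computational threshold

THEOREM 6 (HARDNESS BELOW $2/e$). *Fix $0<\rho_1<\rho_2\le2/e$. Consider models with linear contrasts and normal covariates with identity covariance that satisfy $\rho_1<\rho^M<\rho_2$ and Conditions C1 and C2, for a suitable $B=B(\rho_1,\rho_2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm given the rational parameters of such a model can return, with probability $2/3$ and in time polynomial in the input length and $1/\epsilon$, a linear regime with $\min_gF_g\ge\rho^M-\epsilon$.*

REMARK 4.2. Data can be simulated from the parameters. Under the same complexity assumption, no polynomial-time estimator therefore has regret at most $(sG)^Km^{-k}$ on this class, for any constants $K,k>0$. In contrast, exhaustive maximization of $\min_g\hat F_g$ has regret $O(q^{1/2})$ by (15) below. The obstacle below $2/e$ is purely computational.

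## 5. Discussion

With log-concave covariates and linear contrasts, maximin value search is tractable whenever one linear regime can deliver enough of every group's gain. For normal covariates, "enough" means $2/e$.

The constant $\delta_0$ produced by our proof is very small. Finding its best value is the main question left open. Discrete covariates are not covered, and the estimation theory assumes linear contrasts and known propensity scores. Theorem 6 concerns inverse-polynomial accuracy for one linear regime applied on a common scale. It does not address nonlinear regimes or groupwise recentring. Theorems 1–4 apply equally to covariates standardized by their groupwise population moments, since affine maps preserve log-concavity and ellipticity.

## A. Proof of theorem 1

We omit the subscript $g$. In this section $k$ and $K$ are positive universal constants that may change between occurrences. Marginals and convolutions of log-concave functions are log-concave. We also use the following known bounds (Lovász and Vempala, 2007; Fresen, 2013). A log-concave density $p_0$ in dimension at most three, with mean zero and identity covariance, satisfies

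$$p_0(y)\ge k\quad(\|y\|\le k),\qquad p_0(y)\le Ke^{-k\|y\|}\quad\text{for all }y.\tag{4}$$

*Step 1: coordinates.* Let $U=\theta_g^T\tilde X$. Exchanging the treatments if necessary, assume $\mathrm EU\le0$. By continuity there is $T\in(0,\infty]$ with $\mathrm E(U\mid U>-T)=0$. Put $P_T=\Pr(U>-T)$. Restriction to a balanced region is also used by Zheng (2026), for a different purpose.

Rescale $U$ and complete it to affine coordinates $(U,Z)$ that have mean zero and identity covariance given $U>-T$. After rescaling the contrast, it equals $Q(U)$ with $1\le Q'\le L$. In particular,

$$\Gamma\le\mathrm E\{Q(U)_+\}\le LP_T.\tag{5}$$

Every score $\theta^T\tilde X$ has a unique representation $\kappa U-\ell(Z)$, with $\ell(z)=\ell_0+w^Tz$. Write $|\ell|^2=\ell_0^2+\|w\|^2$. Let $R(\ell)$ be the loss of value of the score $U-\ell(Z)$ relative to $U$, divided by $P_T$. We shall prove that

$$R(\ell)-k|\ell|^2\ \text{ and }\ KL|\ell|^2-R(\ell)\ \text{ are convex on }\{|\ell|\le r_0\},\qquad r_0=k/L.\tag{6}$$

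It suffices to prove this on each segment. Along a segment, $\ell$ depends only on an orthogonal projection of $Z$ of dimension at most two, which we again call $Z$. Let $p(u,z)$ be the density of $(U,Z)$ divided by $P_T$. Then

$$R(\ell)=\int\!\!\int_0^{\ell(z)}Q(u)p(u,z)\,du\,dz.$$

*Step 2: bounds on $p$.* The function $p$ is log-concave, and $p\,I(u>-T)$ satisfies (4). Hence $T\ge2k_1$ for a universal $k_1>0$. For $u\le-T$, put $\lambda=k_1/|u|$ and use

$$p(\lambda u,\lambda z)\ge p(u,z)^\lambda p(0,0)^{1-\lambda}.$$

Bounding the left side above and $p(0,0)$ below by (4) gives

$$p(u,z)\le Ke^{K|u|-k\|z\|}\ \text{ everywhere},\qquad p(u,z)\ge k\ \text{ if }\|(u,z)\|\le k.\tag{7}$$

Convolution with a normal density of small variance preserves log-concavity and (7), with new universal constants. It makes $p$ positive and smooth, with gradient bounded by a multiple of the envelope in (7). As the variance tends to zero, the convolution converges to $p$ in $L^1$ with weight $1+|u|$, so $R$ converges pointwise. Since (6) is preserved by pointwise limits, we may assume that $p$ has been smoothed in this way.

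*Step 3: curvature.* For small $|\ell|$, the second derivative of $R$ in an affine direction $j$ is

$$\int j(z)^2\big[Q'\{\ell(z)\}\,p\{\ell(z),z\}+Q\{\ell(z)\}\,\partial_up\{\ell(z),z\}\big]\,dz.\tag{8}$$

Put $\bar p(u,z)=p\{u+\ell(z),z\}$, which is log-concave. By (7) there is a universal $r_1>0$ such that, for $|\ell|\le r_1$, we have $\bar p(0,z)\le Ke^{-k\|z\|}$ and $\bar p\ge k$ on the ball of radius $r_1$. The first term of (8) therefore lies between $k|j|^2$ and $KL|j|^2$.

For the second term, we control the derivative across the decision boundary by a derivative along it. Concavity gives

$$\log\bar p(\pm r_1,0)\le\log\bar p(0,z)\pm r_1\partial_u\log\bar p(0,z)-z^T\nabla_z\log\bar p(0,z).$$

Consequently,

$$r_1|\partial_u\bar p(0,z)|\le K\bar p(0,z)-z^T\nabla_z\bar p(0,z).$$

Multiply by $\psi(z)=(1+\|z\|^2)^{3/2}$ and integrate by parts. Since $\operatorname{div}(z\psi)\le5\psi$,

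$$r_1\int\psi(z)|\partial_u\bar p(0,z)|\,dz\le(K+5)\int\psi(z)\bar p(0,z)\,dz\le K.$$

Also $j(z)^2|Q\{\ell(z)\}|\le L|\ell||j|^2\psi(z)$. Thus the second term of (8) is at most $KL|\ell||j|^2$ in absolute value. This proves (6).

*Step 4: all efficient regimes are local.* Since $R\ge R(0)=0$, (6) gives $R(\ell)\ge k|\ell|^2$ for $|\ell|\le r_0$. By (5), every nonzero score on the boundary of the cone

$$\mathcal K=\{\kappa U-\ell(Z):|\ell|<r_0\kappa/2\}$$

has efficiency at most $1-3\delta_0/L^3$, for a universal $\delta_0\in(0,1/3)$.

Now take a score outside $\mathcal K$. If it is a nonpositive multiple of $U$, its efficiency is at most zero. Otherwise the segment joining $U$ to it crosses the boundary of $\mathcal K$ at a nonzero score. The set of wrong decisions grows along this segment, so (2) gives the same upper bound.

Every score with efficiency at least $1-2\delta_0/L^3$ therefore lies in $\mathcal K$. Adding two non-proportional scores in $\mathcal K$ forms a proper convex combination of their distinct values of $\ell/\kappa$. By (6), the group is convex above $1-2\delta_0/L^3$, which is slightly more than was claimed. ∎

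## B. Proof of theorem 2

After rescaling and possibly exchanging treatments, $C=u^T\xi-a$ with $\|u\|=1$ and $a\ge0$. Write the score as $(\kappa u+w)^T\xi-t$, where $w\perp u$. Put

$$\sigma=(\kappa^2+\|w\|^2)^{1/2},\qquad r=\kappa/\sigma,\qquad\tau=t/\sigma.$$

Let $p$ be the density of the first coordinate $\xi_1$, and define

$$S(\tau)=\Pr(\xi_1>\tau),\qquad M(\tau)=\mathrm E\{\xi_1I(\xi_1>\tau)\},\qquad H(\tau)=\mathrm E\{(\xi_1-\tau)_+\}.$$

Spherical symmetry gives

$$V=rM(\tau)-aS(\tau),\qquad F=V/H(a).\tag{9}$$

Positive efficiency requires $\kappa>0$. The density $p$ is even and nonincreasing on $[0,\infty)$. Its hazard $p/S$ is nondecreasing, whence $H\le S^2/p$. Omitted arguments below are $\tau$.

For a pair $(r,\tau)$ with $V>0$, define

$$a'=a/r,\quad d=\tau-a',\quad y=d\tau p/M,\quad V_1=M-a'S,\quad D_1=\int_{a'}^\tau(z-a')p(z)\,dz.$$

Then $D_1\ge0$ and $V_1+D_1=H(a')$, so

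$$F=r\cdot\frac{H(a')}{H(a)}\cdot\frac{V_1}{V_1+D_1}.\tag{10}$$

Each factor is at most one. Let $\bar\rho=4/5$ in case (a) and $\bar\rho=2/e$ in case (b).

*Step 1: $F\ge\bar\rho$ implies $y<1$.* Suppose that $y\ge1$, that is, $M\le d\tau p$. Then $\tau<0$ or $\tau>a'$.

If $\tau<0$, then $S\ge2|\tau|p$. This gives $V_1\le\tau^2p$, while $D_1\ge\tau^2p/2$. Hence $F\le2/3<\bar\rho$.

If $\tau>a'$, then $\tau S<M$ gives $S<dp$. Hence $V_1=H+dS<2d^2p$, while $D_1\ge d^2p/2$. It follows that $F<4/5$.

In the normal case $M=p$, so $y=d\tau$. For $\tau>a'$, substitute $z=a'+dx$. The last factor in (10) becomes the proportion of the mass of

$$x\exp\{-y(x-1)-d^2(x-1)^2/2\},\qquad x>0,\tag{11}$$

that lies above $1$. This proportion decreases in $y$, so take $y=1$. Without the factor involving $d$, the proportion is $\int_1^\infty xe^{-x}dx=2/e$. The ratio of the densities at $1-z$ and $1+z$ is $e^{2z}(1-z)_+/(1+z)$, which decreases in $z>0$. By Chebyshev's association inequality, multiplying by $e^{-d^2z^2/2}$ strictly increases the share of the mass below $1$. Thus $F<2/e$.

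*Step 2: curvature of a level curve.* Fix $\rho\in[\bar\rho,1)$, and put $v=\rho H(a)$ and $f=(v+aS)/M$. The level curve $F=\rho$ is $r=f(\tau)$. It is defined on $\mathcal I=\{\tau:M-aS\ge v\}$. This is a compact interval because $(M-aS)'=(a-\tau)p$. Along the curve, almost everywhere,

$$f'=\frac{rdp}M,\qquad \alpha:=f-\tau f'=r(1-y)>0,\qquad f''=\frac{rp}M\Big(1+d\frac{p'}p+2y\Big).$$

We claim that, almost everywhere in $\mathcal I$,

$$N:=(1-f^2)f''+\alpha f'^2>0.\tag{12}$$

In the normal case, $S/p=\int_0^\infty e^{-\tau z-z^2/2}dz$ has a positive second derivative, as does its reflection $(1-S)/p$. Since $f=\{(v+a)S+v(1-S)\}/p$, we have $f''>0$ everywhere, and (12) follows.

In case (a), suppose first that $d\tau\ge0$. Put $\lambda=|p'/p|$ and $x=\lambda|\tau|$. Log-concavity gives $\lambda^2M\le p(1+x)$, so

$$1+d\frac{p'}p+2y\ge1-|d|\lambda\frac{1-x}{1+x}.$$

If the right side were nonpositive, then $x<1$ and $|d|\ge1/\lambda+2|\tau|$. This forces $\tau<0$ and $a'\ge|\tau|+1/\lambda$. It follows that $H(a')\le p(a')/\lambda^2$ and $D_1\ge p(a')/(2\lambda^2)$. Then (10) gives $F\le1/2$, a contradiction. Hence $f''>0$.

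It remains to treat $0<\tau<a'$. Put $Y=-y>0$. Since $dp'/p\ge0$,

$$N\ge\frac{rp}M\Big\{(1-r^2)(1-2Y)+r^2Y(1+Y)\frac{|d|}\tau\Big\}.$$

This is positive if $Y\le1/2$. If $Y>1/2$, then $p/S\ge\tau p/M>1/(2|d|)$. Monotonicity of the hazard gives $-(\log H)'=S/H>1/(2|d|)$ on $[\tau,a']$. If $a'-a>|d|/2$, then (10) would yield $F\le e^{-1/4}<4/5$. Therefore

$$1-r^2\le2(a'-a)/a'\le|d|/\tau.$$

Also $r\ge4/5$ by (10). The expression in braces is thus at least $(|d|/\tau)(1-1.36Y+0.64Y^2)$, which is positive. This proves (12).

*Step 3: convexity.* Normalize $\kappa=1$, so that $r=(1+\|w\|^2)^{-1/2}$ and $\tau=rt$. For fixed $t$,

$$\partial V/\partial r=M(1-y),\tag{13}$$

which is positive wherever $V\ge v$ by step 1. The upper level set is therefore

$$\{(w,t):t\in\mathcal I,\ \|w\|\le\omega(t)\},$$

and $V>v$ where $\|w\|<\omega(t)$. The graph of $\omega$ is parametrized by $t=\tau/f$ and $\omega=(1-f^2)^{1/2}/f$. Direct differentiation gives

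$$\frac{dt}{d\tau}=\frac\alpha{f^2}>0,\qquad
\frac{d\omega}{dt}=\frac{-f'}{\alpha(1-f^2)^{1/2}},\qquad
\frac d{d\tau}\frac{d\omega}{dt}=\frac{-fN}{\alpha^2(1-f^2)^{3/2}}<0.$$

The slope is locally absolutely continuous in the interior of $\mathcal I$, so $\omega$ is strictly concave. Any proper convex combination of two distinct points of the level set thus has $\|w\|<\omega(t)$. This proves (a) and (b).

*Step 4: sharpness.* If $y>1$ at $r=1$, then (13) shows that $(w,t)$ and $(-w,t)$ both beat $(0,t)$ for small $w\ne0$.

In the normal case, let $d\downarrow0$ and $y\downarrow1$. By (11), the efficiency of $(0,t)$ tends to $2/e$.

For (a), take $p(z)\propto\min(1,e^{\tau-|z|})$ and $d=1+2/\tau$. Then $y=(\tau+2)/(\tau+1)>1$, and

$$F=\frac{1+d}{1+d+d^2/2}\to\frac45\qquad(\tau\to\infty).$$

This density is a scale mixture of symmetric uniform densities. It is therefore the marginal of a mixture of uniform distributions on spheres in $\mathbb R^3$. ∎

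## C. Proof of theorem 3

Two distinct maximizers would have a strictly better sum, so $\theta^M$ is unique.

The sets $O_g=\{F_g>\rho^M\}$ are convex and have empty intersection. Apply Helly's theorem in the $s$-dimensional hyperplane $\{\theta:\theta^T\theta^M=1\}$. It gives a set $\mathcal S$ of at most $s+1$ groups whose sets $O_g$ have no common point in that hyperplane.

These sets have no common point $\vartheta$ anywhere. Otherwise $\vartheta+t\theta^M$ would be a common point by definition 1, and for large $t$ it could be rescaled into the hyperplane. Hence $\mathcal S$ has maximin efficiency $\rho^M$ and, by uniqueness, maximin regime $\theta^M$. This proves (a).

Apply (a) to all $G+1$ groups. Deleting a group outside $\mathcal S$ changes neither the regime nor the efficiency. So at most $s+1$ groups fall below the level computed from the other $G$ groups. Exchangeability gives (b). ∎

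## D. Proofs of theorems 4 and 5

Constants may now depend on $B$. Let $\bar\rho=\rho_0$ in the log-concave case and $\bar\rho=2/e$ in the normal case. By (4) in dimension one and Condition C1, every unit vector $\theta$ satisfies

$$\Pr(|\theta^T\tilde X_g|\le z)\le Kz,\qquad\Pr(|\theta^T\tilde X_g|>z)\le Ke^{-kz}.\tag{14}$$

Conditions C1 and C2 give $k\le\|\theta_g\|\le K$ and $|F_g|\le K$. By the Cauchy–Schwarz inequality, each sign of $C_g$ has probability at least $k$.

LEMMA 1. *There is $k_0>0$ such that each group is convex above $\bar\rho-k_0$. If $\theta,\vartheta$ are unit vectors with efficiency at least $\bar\rho-k_0$ in group $g$, then $\nabla V_g$ is bounded by $K$ and $K$-Lipschitz within distance $k$ of $\theta$, and*

$$V_g(\vartheta)\le V_g(\theta)+K\{\nabla V_g(\theta)^T\vartheta\}_+-k\|\vartheta-\theta\|^2.$$

*Proof.* In the log-concave case, take $k_0=\delta_0$ and use Section A. We have $P_T\ge k$ and

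$$\kappa^2+|\ell|^2=\mathrm E\{(\theta^T\tilde X)^2\mid U>-T\}.$$

By (14), this is comparable to $\|\theta\|^2$. On unit vectors with $|\ell|\le r_0\kappa$, the coefficient $\kappa$ is therefore comparable to one, and $\theta\mapsto\ell/\kappa$ is smooth and bi-Lipschitz. The second half of (6), together with convexity, gives the Lipschitz gradient. The first half and the chain rule give

$$V(\vartheta)\le V(\theta)+\frac{\kappa(\theta)}{\kappa(\vartheta)}\nabla V(\theta)^T\vartheta-k\|\vartheta-\theta\|^2.$$

In the normal case, use Section B. Here $a\le K$, so the triples $(a,r,\tau)$ with $F\ge1/2$ lie in a compact set, on which $\sigma$ is comparable to one. Smoothness follows from (9). Step 1 and compactness give $k_0$ such that $\alpha\ge k$ whenever $F\ge2/e-k_0$. Steps 2 and 3 then give convexity above that level.

Let $f$ describe the level curve through $\theta$, and put $e=(\kappa u+w)/\sigma$. A subscript 1 denotes the corresponding quantities for $\vartheta$. We use the perspective argument familiar from normal chance constraints. Since $f''\ge k$ on the relevant compact interval and $1=e^Te_1+\|e-e_1\|^2/2$,

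$$r_1-f(\tau_1)\le\{r_1-\alpha e^Te_1-f'(\tau)\tau_1\}-k\{\|e-e_1\|^2+(\tau-\tau_1)^2\}.$$

In the normalization of (9), the left side is $\{V(\vartheta)-V(\theta)\}/p(\tau_1)$. The first braces equal $\sigma\nabla V(\theta)^T\vartheta/\{\sigma_1p(\tau)\}$. The second braces are at least $k\|\theta-\vartheta\|^2$. ∎

*Proof of theorem 4.* Put $\eta=\{\log(G/\delta)/m\}^{1/2}+q^{2/3}$. We may assume that $q$, and hence $\eta$, is small, since otherwise the bound is trivial. Let $\bar\theta_g=\theta_g/\|\theta_g\|$. Let $D_g(\theta)$ be the distance from $\theta$ to $\{\theta^M,\bar\theta_g\}$.

*Step 1: sampling error.* We show that, with probability $1-\delta$, all groups satisfy $\|\hat\theta_g-\bar\theta_g\|\le Kq^{1/2}$ and

$$|\hat F_g(\theta)-F_g(\theta)|\le K\big[\eta+\{qD_g(\theta)\}^{1/2}\big]\quad\text{for all unit }\theta,\tag{15}$$

$$\|\hat n_g(\theta)-\nabla V_g(\theta)\|\le Kq^{1/3}\quad\text{for all unit }\theta\text{ with }F_g(\theta)\ge\bar\rho-k_0.\tag{16}$$

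This step does not use the assumption on $\rho^M$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5). For a class of sets of VC dimension $O(s)$, with probability $1-e^{-z}$, every set $A$ in the class satisfies

$$|(\mathbb P_g-\mathrm E)I_A|\le K\big[\{\Pr(A)q_0\}^{1/2}+q_0\big],\qquad q_0=(s\log m+z)/m.$$

For a fixed variable $\zeta$ with $|\zeta|\le1$, the same bound holds for $\zeta I_A$. To see this, apply it to the sets $A\cap\{\pm\zeta>t\}$ and integrate over $t$. We take $z=K(s+\Lambda)$.

With high probability, no observed $|W|$ or $|W-C_g(X)|$ exceeds $K\Lambda$. Clipping at this level changes the expectations below by at most $K/m$.

By (14), two unit regimes at distance $D$ disagree with probability at most $K\Lambda D+1/m$. Their errors $\hat V_g-V_g$ therefore differ by at most $K\{(qD)^{1/2}+q\}$. Bernstein's inequality bounds the errors at $\theta^M$ and $\bar\theta_g$, and that of $\mathbb P_gW$, by $K\eta$.

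Next take a $1/2$-net of the unit sphere with at most $5^{s+1}$ points $v$, and clip each $v^T\tilde X$ at $K\Lambda$. By (14),

$$\mathrm E\exp\{k(|v^T\tilde X|-K\Lambda)_+\}\le1+1/m.$$

So, simultaneously over the net and the groups, the amounts removed by clipping sum over the sample to at most $K(s+\Lambda)$. Hence

$$\|(\mathbb P_g-\mathrm E)(\zeta\tilde XI_A)\|\le K\big[\{q\Pr(A)\}^{1/2}+q\big]\tag{17}$$

for $\zeta\in\{W,W-C_g(X)\}$, where $A$ is any slab or the whole space.

The first part of (14) and the VC inequality show that the smallest eigenvalue of $\mathbb P_g\tilde X\tilde X^T$ is at least $k$. With (17), this gives the bound on $\hat\theta_g$. Lemma 1 then gives $V_g(\theta_g)-V_g(\hat\theta_g)\le Kq$. The denominator of $\hat F_g$ is thus within $K\eta$ of $\Gamma_g$, and (15) follows.

Before projection, $\hat n_g(\theta)$ has expectation

$$\frac1{2b}\int_{-b}^b\nabla V_g\{\theta+(z,0^T)^T\}\,dz.$$

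Its bias is at most $Kb$ by lemma 1. Its sampling error is at most $K\{(q/b)^{1/2}+q/b\}$ by (14) and (17). Projection does not increase the error, because $\nabla V_g(\theta)^T\theta=0$. This proves (16).

*Step 2: the cuts are valid.* Let $\rho$ be the largest grid level not exceeding $\rho^M-K_1\eta$, where $K_1$ is a large constant. Consider a cut at $\theta'$ in group $g$. By (15) at $\theta''$ and lemma 1, $F_g(\theta')\ge\bar\rho-k_0$.

Let $\vartheta$ be either $\hat\theta_g$ or a unit vector within $1/m$ of $\theta^M$. Then $F_g(\vartheta)\ge\rho^M-Kq$ and $D_g(\vartheta)\le Kq^{1/2}$.

Suppose that $\hat n_g(\theta')^T\vartheta\le0$, and put $D=\|\vartheta-\theta'\|$. Both $\hat n_g(\theta')$ and $\nabla V_g(\theta')$ are orthogonal to $\theta'$, so (16) gives $\nabla V_g(\theta')^T\vartheta\le Kq^{1/3}D$. Lemma 1 and (15) yield

$$F_g(\vartheta)\le\rho+K\eta+K(qD)^{1/2}+Kq^{1/3}D-kD^2\le\rho+K'\eta,$$

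where $K'$ does not depend on $K_1$. For large $K_1$ this is a contradiction. Hence $\hat n_g(\theta')^T\vartheta>0$.

Taking $\vartheta=\hat\theta_g$, and recalling that $\theta'$ lies on the arc from $\hat\theta_g$ to $\theta$, we obtain $\hat n_g(\theta')^T\theta\le0$. The retained half therefore contains the ball of radius $1/(2m)$ about $\theta^M$. Each cut multiplies the volume by at most $\exp[-1/\{2(s+2)\}]$. A vector must consequently be accepted at level $\rho$ within the allotted number of steps.

*Step 3: regret.* Put $\Delta=\rho^M-\min_gF_g(\hat\theta^M)$ and $D=\|\hat\theta^M-\theta^M\|$. Step 2 and (15) give

$$\Delta\le K\eta+K(qD)^{1/2}.$$

In particular $\Delta\le k_0$. Let $\theta$ be the normalized sum of $\hat\theta^M$ and $\theta^M$. For each $g$, one of these two vectors has nonpositive inner product with $\nabla V_g(\theta)$. Lemma 1 gives $F_g(\theta)\ge\rho^M-\Delta+kD^2$ for all $g$, so $kD^2\le\Delta$. Substituting above gives $\Delta\le K\eta+Kq^{1/2}\Delta^{1/4}$, and hence $\Delta\le K\eta$. ∎

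*Proof of theorem 5.* Take $X\sim N(0,I_s)$, $\pi_g=1/2$ and $Y=A(X_1-a_g)+e$, with standard normal $e$. Fix a small $a>0$. In a reference model, $\lfloor G/2\rfloor$ groups have $a_g=a$, equally many have $a_g=-a$, and any remaining group has $a_g=0$.

Define a mixture $P_+$ by choosing one of the first kind uniformly and changing its parameter to $a+\epsilon$. Define $P_-$ symmetrically. Take $\epsilon^2=k_2\log G/m$, with $k_2$ small. The chi-squared divergence of either mixture from the reference model is at most

$$(e^{m\epsilon^2}-1)/\lfloor G/2\rfloor\le2k_2.$$

Their total variation distance is therefore at most $1/2$.

A regime has the same standardized cut-off $\tau$ in every group. By (9), for fixed $\tau$ it is best to take $r=1$. Its efficiency is then $E(\pm\tau,a)$ in a group with parameter $\pm a$, where

$$E(\tau,a)=\{p(\tau)-aS(\tau)\}/H(a).$$

We have $\partial_\tau E>0$ for $\tau<a$. Also $E(0,a)=1-a^2/2+O(a^3)$ is analytic, so $\partial_aE(0,a)<0$ for small $a>0$. Choosing $a$ and $k_2$ small also ensures the required bound on $\rho^M$.

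Under $P_+$, any regime with $\tau\le0$ has worst efficiency at most $E(0,a+\epsilon)$. A cut-off equal to a small positive multiple of $\epsilon$ improves on this by at least $k\epsilon$. Under $P_-$, the same holds for $\tau\ge0$. The sign of $\tau$ is wrong with probability at least $1/4$ under one of the mixtures, and hence under one of its components. ∎

## E. Proof of theorem 6

We embed norm maximization over a polytope, a known NP-hard problem (Bodlaender et al., 1990), and include the reduction that we need.

Deciding whether a 3-uniform hypergraph on $n$ vertices is 2-colourable is NP-complete (Lovász, 1973). Given such a hypergraph, let $\mathcal V\subset\mathbb R^n$ consist of the signed coordinate vectors $\pm e_i$ and the vectors $\pm(e_i+e_j+e_l)$ for all edges $\{i,j,l\}$. Put

$$N(w)=\max_{v\in\mathcal V}v^Tw,\qquad\nu=\min_{\|w\|=1}N(w).$$

If a colouring exists, its sign vector has $N=1$, so $\nu=n^{-1/2}$. Otherwise, the signs of any $w$ are constant on some edge. If $N(w)\le1$, the three absolute values on that edge sum to at most one, so $\|w\|^2\le n-2$. In that case $\nu\ge n^{-1/2}+n^{-3/2}$.

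For a normal group with $\kappa=1$ and $\|w\|=z$, formula (9) gives the efficiency

$$J(z,t)=\{rp(rt)-aS(rt)\}/H(a),\qquad r=(1+z^2)^{-1/2}.$$

Let $t_a$ be the positive root of $t^2-at=1$. By (13), the derivative in $r$ is $p(rt)(1+at-r^2t^2)/H(a)$. For $t>t_a$, the function $J(\cdot,t)$ thus has a unique nondegenerate maximum, at the positive $z$ for which $r^2=(1+at)/t^2$. The maximum value $\bar J(t)$ is smooth and satisfies

$$\bar J'(t)=-rp(rt)/\{tH(a)\}<0,\qquad\limsup_{t\to\infty}\bar J(t)\le0.$$

By (11), $\bar J(t_a+)\to2/e$ as $a\to\infty$. We can therefore fix rational $a$ and $t_0>t_a$ with $\rho_1<\bar J(t_0)<\rho_2$. Let $z_0>0$ be the maximizer at $t_0$, and put $\gamma=-\bar J'(t_0)>0$.

Set $\varepsilon=n^{-4}$. For each $v\in\mathcal V$ and $\varsigma\in\{-1,1\}$, create a group with covariates $(X_0,X)\in\mathbb R^{1+n}$. They are normal with identity covariance and mean $-\varsigma(t_0,\varepsilon v)$. The contrast is $X_0-\mathrm EX_0-\varsigma a$. With zero baseline, propensity $1/2$ and standard normal errors, Conditions C1 and C2 hold with $B$ independent of $n$.

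A regime with positive efficiency has a positive coefficient on $x_0$, so its score can be written $x_0+w^Tx+c$. Its efficiency in group $(v,\varsigma)$ is

$$J(\|w\|,\ t_0+\varepsilon v^Tw-\varsigma c).$$

We claim that, with constants independent of the hypergraph,

$$\rho^M=\bar J(t_0)-\gamma z_0\nu\varepsilon+O(\varepsilon^{3/2}).\tag{18}$$

For the lower bound, take $c=0$, $\|w\|=z_0$ and $N(w)=\nu z_0$. A Taylor expansion in $t$ gives the right side with error $O(\varepsilon^2)$.

For the upper bound, take an optimal regime and put $t=t_0+\varepsilon N(w)+|c|$. One of the groups has this offset, so

$$\bar J(t)\ge J(\|w\|,t)\ge\rho^M\ge\bar J(t_0)-O(\varepsilon).$$

It follows that $t-t_0=O(\varepsilon)$. Since $J$ is Lipschitz in $t$, uniformly in $z$, we obtain $J(\|w\|,t_0)\ge\bar J(t_0)-O(\varepsilon)$. Unimodality and nondegeneracy give $\|w\|=z_0+O(\varepsilon^{1/2})$. Hence $t\ge t_0+z_0\nu\varepsilon-O(\varepsilon^{3/2})$, and $\rho^M\le\bar J(t)$ proves (18).

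For large $n$, we thus have $\rho^M\in(\rho_1,\rho_2)$, and the colourable and non-colourable cases differ by at least $kn^{-11/2}$. The efficiencies of a given regime can be evaluated to inverse-polynomial accuracy in polynomial time. A regime within $n^{-6}$ of the optimum therefore decides 2-colourability. ∎
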